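\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\re}{Re}

\title{Asymptotic majorization with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact exchange rate between two finitely supported probability distributions under majorization is the smallest ratio of their R\'enyi entropies \cite{Jensen}. We ask how much of this rate survives when the input copies arrive one at a time, the outputs are released on a schedule chosen in advance, and only a state of Schmidt rank at most $D$ is kept between steps. The kept state may depend on measurement outcomes. Theorem \ref{main} shows that for any two non-trivial distributions the loss in rate is $(\pi^2\Gamma^2/2+o(1))/(\log D)^2$, with an explicit constant $\Gamma\ge0$. It also gives a dichotomy. If the entropy ratio is non-constant and is minimized at some order in $(0,\infty)$, the loss is $\Theta((\log D)^{-k})$ for an explicit even integer $k$. Otherwise it decays at least as fast as a power of $1/D$.
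\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be finitely supported probability distributions, each non-trivial in the sense of having at least two outcomes. Jensen \cite{Jensen} showed that the supremum of those $r$ for which $P^{\otimes n}\preceq Q^{\otimes\lfloor nr\rfloor}$ holds for large $n$ is
\begin{equation}\label{rate}
R=\min_{\alpha\in[0,\infty]}\rho(\alpha),\qquad \rho(\alpha)=\frac{H_\alpha(P)}{H_\alpha(Q)}.
\end{equation}
By Nielsen's theorem \cite{Nielsen}, this is the rate of exact LOCC conversion between the pure states with Schmidt coefficients $P$ and $Q$. The conversion acts on all $n$ copies at once. Suppose instead that the copies arrive one by one, and that between arrivals each party can keep only a $D$-dimensional quantum system, together with any classical records. After the $t$'th arrival the parties must release $m_t$ exact copies of the target. They may choose the sequence $(m_t)$ freely, but in advance. We write $R_D$ for the best rate they can sustain.

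In Theorem \ref{main} we prove that, with natural logarithms,
\begin{equation}\label{law}
R_D=R-\frac{\pi^2\Gamma^2+o(1)}{2(\log D)^2},\qquad \Gamma=\sum_{\alpha}\alpha\sqrt{\rho''(\alpha)}.
\end{equation}
The sum runs over the minimizers in (\ref{rate}) that lie in $(0,\infty)$, and $\Gamma=0$ if $\rho$ is constant. So when $\Gamma>0$, the number of qubits needed to come within $\eps$ of $R$ is of order $\eps^{-1/2}$, and the requirements of distinct minimizers add up. We also find the order of the loss when all these minimizers are degenerate. If the minimum is attained only at $0$ or $\infty$, then $O(\log(1/\eps))$ qubits suffice.

For a single minimizer, (\ref{law}) has the form of the Brunet--Derrida correction to the speed of a front with a cutoff \cite{BD,BG}, with $D$ in place of the number of particles. We use no results from that theory. Our protocols, given in Proposition \ref{achieve}, are built from the complex solutions of $\rho(s)=R-\eps$. The sharp converse, Proposition \ref{sharp}, rests on a perturbation of $H_\alpha$ which loses a definite amount in each step of any protocol with bounded memory.

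\medskip
Later work on large samples \cite{MPST,FFHT} has extended the results of \cite{Jensen}, with no restriction on memory. The work closest to ours concerns catalysts. Their existence was characterized by Turgut \cite{Turgut} and Klimesh \cite{Klimesh}, and Turgut suggested that complex roots near the real axis should govern their size. In \cite{Sharing}, logarithmic ranks of order $\delta^{-1/2}$ per transformation appear for catalysts near a quadratic contact with margin $\delta$. The construction there goes through the transform (\ref{laplace}) below, complex roots, sine kernels and rounding. Our construction shares these ingredients, and multipliers of this kind for polynomials are classical \cite{Curtiss}.

A catalyst is one state, returned unchanged by a fixed transformation. Flexible catalysts \cite{WS,APS} may cycle through several states, but the transformation is still fixed. Here the rate may be irrational, the schedule is arbitrary and the memory is a random process. The protocol must therefore store fractional copies of $Q$, and the converse must apply to memories that never settle down. Limited memory has also been studied for streaming concentration with random yield \cite{BCG}, for approximate conversion through a storage bottleneck \cite{KH}, and for sequential state preparation \cite{LL}. We know of no earlier result on $R_D$.

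\section{Protocols and Laplace transforms}

Throughout, $P$ and $Q$ are fixed, finitely supported and non-trivial, and $d$ is the size of the support of $P$. For a distribution $X$ let $\cL_X(k)$ be the sum of its $k$ largest probabilities, so that $X\preceq Y$ means $\cL_X\le\cL_Y$.

\begin{definition}
A protocol with memory $D$ consists of integers $m_1,m_2,\ldots\ge0$ and random probability distributions $C_0,C_1,\ldots$. Each $C_t$ takes finitely many values, all supported on at most $D$ points, $C_0$ is trivial, and
\begin{equation}\label{step}
\cL_{C_{t-1}\otimes P}(k)\le\E\big[\cL_{C_t\otimes Q^{\otimes m_t}}(k)\,\big|\,C_{t-1}\big]\qquad\text{for all }t,k\ge1.
\end{equation}
Its rate is $\limsup_n M_n/n$, where $M_n=m_1+\dots+m_n$, and $R_D$ is the supremum of these rates. The protocol is deterministic if no $C_t$ is random.
\end{definition}

By a theorem of Jonathan and Plenio \cite{JP}, (\ref{step}) is precisely the condition for LOCC to turn a pure state into a given ensemble of pure states. Mixed memory states are covered by recording all local measurement outcomes. For a deterministic protocol, (\ref{step}) reads $C_{t-1}\otimes P\preceq C_t\otimes Q^{\otimes m_t}$. Taking $k=Dd$ in (\ref{step}) shows that $C_t\otimes Q^{\otimes m_t}$ always has at most $Dd$ outcomes. In particular $m_t=O(\log D)$.

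We will need to let probabilities occur with non-integer multiplicities.

\begin{definition}
A generalized distribution is a finite positive measure $X$ on $\R$, with support bounded below, such that $\int e^{-x}\,dX(x)=1$. For $\re s\ge0$ and $y>0$ we put
\begin{equation}
Z_X(s)=\int e^{-sx}\,dX(x),\qquad h_X(y)=\int(e^{-x}-y)_+\,dX(x).
\end{equation}
Further, $F_X=\log Z_X$ and $H_s(X)=F_X(s)/(1-s)$, with the limit taken at $s=1$. The product $X\otimes Y$ is the convolution, and $X\preceq Y$ means $h_X\le h_Y$.
\end{definition}

An ordinary distribution is identified with the measure $\sum_i\delta_{-\log X(i)}$, and $U_\lambda=\lambda\delta_{\log\lambda}$ is the uniform distribution of real size $\lambda$. Let $X^\downarrow$ be the non-increasing rearrangement on $(0,\infty)$ of the function $e^{-x}$ with respect to $X$, and extend $\cL_X$ by $\cL_X(k)=\int_0^kX^\downarrow$. Then
\begin{equation}\label{legendre}
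h_X(y)=\sup_{k\ge0}\big(\cL_X(k)-ky\big),\qquad \cL_X(k)=\inf_{y>0}\big(h_X(y)+ky\big),
\end{equation}
so the two definitions of $\preceq$ agree. Products preserve $\preceq$, since $h_{X\otimes Y}(y)=\int e^{-x}h_X(ye^x)\,dY(x)$.

Averages of distributions will always be averages of the associated measures. As $h_X$ is linear in $X$, (\ref{step}) and (\ref{legendre}) give
\begin{equation}\label{averaged}
C_{t-1}\otimes P\preceq\E[C_t\,|\,C_{t-1}]\otimes Q^{\otimes m_t},\qquad
\bar C_{t-1}\otimes P\preceq\bar C_t\otimes Q^{\otimes m_t},
\end{equation}
where $\bar C_t=\E C_t$. Integrating one atom at a time, we find
\begin{equation}\label{laplace}
\int_\R e^{(1-s)x}\big(h_Y(e^{-x})-h_X(e^{-x})\big)\,dx=\frac{Z_X(s)-Z_Y(s)}{s(1-s)}
\end{equation}
for $\re s>1$. The function $e^x(h_Y(e^{-x})-h_X(e^{-x}))$ is continuous, bounded and zero far to the left, so (\ref{laplace}) holds for all $\re s>0$. Hence $X\preceq Y$ if and only if the right-hand side is the Laplace transform of a positive measure on that half-plane. It also follows that $X\preceq Y$ implies $H_\alpha(X)\ge H_\alpha(Y)$ for $\alpha\in(0,\infty)$. Together with (\ref{averaged}), this gives $R_D\le R$.

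The function $\rho$ is holomorphic near the real axis, because $H_s(Q)>0$ for real $s$. Put
\begin{equation}\label{Xi}
\Xi(s)=F_P(s)-RF_Q(s)=(1-s)H_s(Q)\big(\rho(s)-R\big),\qquad \beta=H_\infty(Q).
\end{equation}
Factor the dominant term out of $Z_P$ and $Z_Q$ and expand the logarithms. On some half-plane $\re s\ge\sigma_0>1$ we obtain absolutely convergent series
\begin{equation}\label{series}
F_Q(s)=-\beta s+\sum_{j\ge0}a_je^{-\gamma_js},\qquad
\Xi(s)=-\beta's+\sum_{j\ge0}a_j'e^{-\gamma_js},
\end{equation}
with real coefficients, $0=\gamma_0<\gamma_1<\dots\to\infty$ and $\beta'\ge0$.

Suppose that $\rho$ is non-constant. If $\beta'>0$, let $\gamma=0$. Otherwise let $\gamma$ be the first $\gamma_j$ with $a_j'\ne0$. Since $\Xi\le0$ on $(1,\infty)$, we may enlarge $\sigma_0$ so that for some $c>0$
\begin{equation}\label{infinity}
-\Xi(\sigma)\ge ce^{-\gamma\sigma}\qquad\text{for }\sigma\ge\sigma_0.
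\end{equation}
In particular $\rho-R$ has finitely many zeros in $[0,\infty)$, all below $\sigma_0$.

\begin{definition}\label{defGamma}
If $\rho$ is non-constant, let $\cA=\{\alpha\in(0,\infty)\mid\rho(\alpha)=R\}$. If $\rho$ is constant, let $\cA=\emptyset$. We put $\Gamma=\sum_{\alpha\in\cA}\alpha\sqrt{\rho''(\alpha)}$. When $\cA\neq\emptyset$, the contact order is the smallest order of vanishing of $\rho-R$ at a point of $\cA$. It is an even integer.
\end{definition}

\section{A sufficient amount of memory}

We begin with a continuous relative of the Poincar\'e--P\'olya theorem on multiplying a positive polynomial into one with positive coefficients.

\begin{lemma}\label{positivity}
For every $B\ge1$ there is an $N\in\N$ with the following property. If $G$ is holomorphic with $|G|\le B$ on $\re s>-\delta$, and $G\ge1/B$ on $(-\delta,\infty)$, then $G(s)(s+\delta)^{-N}$ is, for $\re s>-\delta$, the Laplace transform of a non-negative function on $[0,\infty)$.
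\end{lemma}
\begin{proof}
We may take $\delta=0$ and $N\ge3$. The integral
\begin{equation}
f(x)=\frac1{2\pi i}\int_{\re s=\sigma}G(s)s^{-N}e^{sx}\,ds
\end{equation}
does not depend on $\sigma>0$ and is $O(e^{\sigma x}\sigma^{1-N})$. So $f$ vanishes for $x\le0$, and by Fourier inversion it has the required transform. For $x>0$ choose $\sigma=N/x$. Then $f(x)$ is a positive multiple of the real number
\begin{equation}\label{saddle}
\int_\R G(\sigma+i\sigma\tau)(1+i\tau)^{-N}e^{iN\tau}\,d\tau.
\end{equation}
Cauchy's estimate gives $|G(\sigma+i\sigma\tau)-G(\sigma)|\le B|\tau|$. Moreover
\begin{equation}
\int_\R\frac{e^{iN\tau}\,d\tau}{(1+i\tau)^{N}}=\frac{2\pi N^{N-1}e^{-N}}{(N-1)!}\sim\sqrt{\frac{2\pi}N},\qquad
\int_\R\frac{|\tau|\,d\tau}{(1+\tau^2)^{N/2}}=\frac2{N-2}.
\end{equation}
Hence (\ref{saddle}) is positive once $N$ is large in terms of $B$.
\end{proof}

\begin{lemma}\label{rounding}
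Let $0<\eta\le1$, and let $X$ be a generalized distribution supported in $[x_0,\infty)$ with $X([x_0,x_0+\eta])\ge3/\eta$. There is an ordinary distribution $C$ on at most $\lceil X(\R)\rceil$ points such that $X\otimes U_{e^\eta}\preceq C\preceq X$.
\end{lemma}
\begin{proof}
Put $C(i)=\int_{i-1}^iX^\downarrow$. Then $\cL_C$ interpolates the concave function $\cL_X$ linearly between the integers, so $C\preceq X$. It remains to show $\cL_C(k)\ge\cL_X(ke^{-\eta})$. For $k\ge2/\eta$ this follows from $\lfloor k\rfloor\ge k(1-\eta/2)\ge ke^{-\eta}$. For $k\le2/\eta$, note that $e^{-x_0-\eta}\le X^\downarrow\le e^{-x_0}$ on $(0,3/\eta)$. Therefore $\cL_C(k)\ge ke^{-x_0-\eta}\ge\cL_X(ke^{-\eta})$.
\end{proof}

For the rest of this section $\rho$ is non-constant, $\eps>0$ is small and $r=R-\eps$. All constants, and all bounds on functions, are independent of $\eps$ and of the parameters $a,b,u\in[0,1]$ below. The letters $c$ and $B$ denote positive constants that may change from line to line.

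Let $\HH=\{\re s>-1/2\}$. Choose $\delta>0$ and a thin open rectangle $\Omega\supset[-\delta,\sigma_0]$, symmetric about $\R$, with $\overline\Omega\subset\HH$. We require that $F_P$, $F_Q$ and $\rho$ are holomorphic near $\overline\Omega$, and that all zeros of $\rho-R$ in $\overline\Omega$ lie in $[0,\sigma_0)$. Let $\Pi$ be the monic polynomial whose zeros are those of $\rho-r$ in $\Omega$. It is real and has no zeros in $[0,\infty)$. By Rouch\'e's theorem and the maximum principle, $(\rho-r)/\Pi$ converges uniformly on $\overline\Omega$ as $\eps\to0$. The limit has no zeros and is positive at $\sigma_0$, so
\begin{equation}\label{quotient}
c\le\frac{\rho-r}{\Pi}\le B\qquad\text{on }[-\delta,\sigma_0].
\end{equation}
The memory we need is governed by
\begin{equation}
W(\eps)=\pi\sum_{\Pi(\xi+i\theta)=0,\ \theta>0}\frac{\max(\xi,0)}{\theta}.
\end{equation}

\begin{lemma}\label{roots}
We have $W(\eps)=(\pi\Gamma+o(1))/\sqrt{2\eps}$. If $\cA\ne\emptyset$ and the contact order is $k$, then $W(\eps)=O(\eps^{-1/k})$. If $\cA=\emptyset$, then $W(\eps)=O(1)$.
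\end{lemma}
\begin{proof}
Let $\alpha\ge0$ be a zero of $\rho-R$ of order $j$. The leading coefficient $\kappa=\rho^{(j)}(\alpha)/j!$ is positive. So $\rho-R=\kappa z^j$ in a local coordinate $z=s-\alpha+O((s-\alpha)^2)$ that is real on the real axis. The nearby zeros of $\Pi$ are given by $z^j=-\eps/\kappa$. The non-real ones have imaginary part of exact order $\eps^{1/j}$ and real part $\alpha+O(\eps^{1/j})$. Their contribution to $W$ is $O(1)$ if $\alpha=0$, and $O(\eps^{-1/j})$ otherwise. For $\alpha>0$ and $j=2$ it is asymptotic to $\pi\alpha\sqrt{\rho''(\alpha)/(2\eps)}$.
\end{proof}

We would like the memory to hold a fraction $a$ of a copy of $Q$. The function $Z_Q^a$ is in general not a Laplace transform. In the next proof we replace it by a function that imitates it at the zeros of $\Pi$, at $1$ and at infinity.

\begin{lemma}\label{family}
There is an $n\in\N$ such that for all small $\eps$ there are generalized distributions $X_a$, $a\in[0,1)$, with
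\begin{equation}\label{block}
X_a\otimes P^{\otimes n}\preceq X_b\otimes Q^{\otimes m},\qquad\text{where } m=\lfloor a+rn\rfloor,\quad b=a+rn-m.
\end{equation}
They satisfy the hypothesis of Lemma \ref{rounding} with $\eta=\eps^2$, and $X_a(\R)\le\eps^{-B}e^{W(\eps)}$.
\end{lemma}
\begin{proof}
Call a function \emph{admissible} if it is holomorphic and bounded on $\HH$ and at least $c$ on $(-\delta,\infty)$. Let $p=1+\deg\Pi$ and
\begin{equation}
\omega(s)=\frac{(s-1)\Pi(s)}{(s+1)^p}.
\end{equation}
This function is bounded on $\HH$, with $|\omega|\ge c$ on $\HH\setminus\Omega$ and $\omega\ge c$ on $[\sigma_0,\infty)$. By the maximum principle, a bounded holomorphic function on $\HH$, or near $\overline\Omega$, that vanishes at the zeros of $\omega$ stays bounded after division by $\omega$. Zeros are counted with multiplicity.

\medskip
\emph{Two substitutes for $F_Q$.} Truncating (\ref{series}) gives an entire function $\Lambda_0$ such that $\Lambda_0+\beta s$ is bounded on $\HH$ and $F_Q-\Lambda_0=O(e^{-(\gamma+1)\re s})$ for $\re s\ge\sigma_0$. For $f$ holomorphic near $\overline\Omega$ and real on the real axis, let $I[f]$ be the function
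\[
e^{-(\gamma+1)s}\,\frac{q(s)}{(s+1)^p},\qquad q\text{ a polynomial of degree less than }p,
\]
that agrees with $f$ at the zeros of $\omega$. Hermite's interpolation formula, with contour $\partial\Omega$, shows that the coefficients of $q$ are real and bounded. Put
\begin{equation}
\Lambda=\Lambda_0+I[F_Q-\Lambda_0],\qquad
\Lambda_*=\Lambda_0-I[\Lambda_0]-B_0e^{-(\gamma+1)s}\omega.
\end{equation}
Then $F_Q-\Lambda$ and $\Lambda_*$ vanish at the zeros of $\omega$. Both $\Lambda+\beta s$ and $\Lambda_*+\beta s$ are bounded on $\HH$. Both $\Lambda$ and $\Lambda_*$ equal $F_Q+O(e^{-(\gamma+1)\re s})$ for $\re s\ge\sigma_0$.

The function $(I[\Lambda_0]-\Lambda_0)/((s+1)\omega)$ is bounded on $\HH$ and tends to $\beta>0$ along the real axis, uniformly in $\eps$. We can therefore fix the constant $B_0$ so large that $-\Lambda_*/((s+1)\omega)$ is admissible. For $n\eps\le1$ the functions
\begin{equation}
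G_u=\frac{-\Lambda_*}{(s+1)\omega}\exp\big(b(\Lambda+\beta s)+un\eps(\Lambda_*+\beta s)\big),\qquad u\in[0,1],
\end{equation}
are then admissible too.

\medskip
\emph{The choice of $n$.} Let $x_1=\beta(a+Rn)$ and $V=e^{b\Lambda+n\eps\Lambda_*}Z_Q^m$. We claim that for a suitable fixed $n$ and all small $\eps\le1/n$ the function
\begin{equation}
G=e^{(x_1+\gamma)s}\,\frac{V-e^{a\Lambda}Z_P^n}{\omega}
\end{equation}
is admissible. On $\Omega$ and on $\re s\ge\sigma_0$ the numerator is $V(1-e^E)$, where
\begin{equation}\label{E}
\begin{split}
E&=n(F_P-rF_Q)+(b-a)(F_Q-\Lambda)-n\eps\Lambda_*\\
&=n\Xi+(b-a)(F_Q-\Lambda)+n\eps(F_Q-\Lambda_*).
\end{split}
\end{equation}
Since $F_P-rF_Q=(1-s)H_s(Q)(\rho-r)$, the first line shows that $E$ vanishes at the zeros of $\omega$. With (\ref{quotient}) it also gives $-E/\omega\ge nc-B$ on $[-\delta,\sigma_0]$. The second line and (\ref{infinity}) give $-E(\sigma)\ge(nc-B)e^{-\gamma\sigma}$ for $\sigma\ge\sigma_0$. Here $c$ and $B$ do not depend on $n$, and we fix $n$ with $nc-B\ge1$.

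Because $b+n\eps+m=a+Rn$, the function $e^{x_1s}V$ is admissible. The function $e^{\gamma s}(1-e^E)$ is bounded on $\re s\ge\sigma_0$. Indeed, if $\gamma=0$ then $\re E$ is bounded above there, and if $\gamma>0$ then $E=O(e^{-\gamma\re s})$. On the strip $-1/2<\re s\le\sigma_0$ both terms of $\omega G$ are bounded. Hence $\omega G$, and with it $G$, is bounded on $\HH$. For the lower bound, we have
\[
\frac{1-e^E}{\omega}=\frac{-E}{\omega}\int_0^1e^{uE}\,du\ge c\quad\text{on }[-\delta,\sigma_0],\qquad
e^{\gamma\sigma}(1-e^{E})\ge\frac12\quad\text{on }[\sigma_0,\infty).
\]
This proves the claim.

\medskip
\emph{The measures.} Let $\Theta$ be the product of a factor $1/(s-\xi)$ for each real zero $\xi<0$ of $\Pi$ and a factor
\begin{equation}
\frac{1+e^{(\xi-s)\pi/\theta}}{(s-\xi)^2+\theta^2}=\int_0^{\pi/\theta}e^{-sx}\,\frac{e^{\xi x}\sin\theta x}{\theta}\,dx
\end{equation}
for each zero $\xi+i\theta$ with $\theta>0$. Both $\Theta$ and $\Theta\Pi$ are Laplace transforms of finite positive measures on $[0,\infty)$. By (\ref{quotient}), $\Pi(0)\ge c\eps$, so $\Theta(0)\le B\eps^{-1}e^{W(\eps)}$.

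Fix $N$ so that Lemma \ref{positivity} applies to $G$, to all $G_u$ and to all $e^{a(\Lambda+\beta s)}$. There is then a positive measure $\nu_a$ on $[a\beta,\infty)$, of total mass $O(\Theta(0))$, with Laplace transform
\begin{equation}
Z_a=e^{a\Lambda}\,\Theta\,(s+\delta)^{-N}.
\end{equation}
Adding and subtracting $V$ in $e^{b\Lambda}Z_Q^m-e^{a\Lambda}Z_P^n$, we get
\begin{equation}\label{identity}
\frac{Z_aZ_P^n-Z_bZ_Q^m}{s(1-s)}
=\frac{\Theta\Pi}{s(s+\delta)^N}\left[\frac{e^{-(x_1+\gamma)s}G}{(s+1)^p}
+\frac{n\eps Z_Q^m}{(s+1)^{p-1}}\int_0^1e^{-\beta(b+un\eps)s}G_u\,du\right].
\end{equation}
By Lemma \ref{positivity}, the right-hand side is the Laplace transform of a positive measure for $\re s>0$.

Finally, at $\sigma=\eps^{-4}$ we have $\Theta(\sigma)\ge1/\Pi(\sigma)$, and so
\begin{equation}
c\sigma^{-N-p}\le e^{a\beta\sigma}Z_a(\sigma)\le\nu_a([a\beta,a\beta+\eps^2])+e^{-1/\eps^{2}}\nu_a(\R).
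\end{equation}
The last term is negligible by Lemma \ref{roots}. Thus $\lambda\nu_a([a\beta,a\beta+\eps^2])\ge3/\eps^2$, where $\lambda$ is a fixed power of $1/\eps$. Since $\Lambda(1)=F_Q(1)=0$, the number $Z_a(1)$ does not depend on $a$. One common translation therefore turns all the measures $\lambda\nu_a$ into generalized distributions $X_a$. Now (\ref{block}) follows from (\ref{identity}) and (\ref{laplace}).
\end{proof}

\begin{proposition}\label{achieve}
Let $\rho$ be non-constant. For all small $\eps>0$ there is a deterministic protocol with memory at most $\eps^{-B}e^{W(\eps)}$ and rate at least $R-\eps-O(\eps^2)$.
\end{proposition}
\begin{proof}
Let $Y_a$ be the distribution obtained from $X_a$ by Lemma \ref{rounding}, with $\eta=\eps^2$. We pay for the rounding from a separate uniform distribution. Put $K_1=\lfloor1/\eta\rfloor$ and $K_0=\lceil K_1\max_iP(i)\rceil$. For integers $K_0<K\le K_1$ we have $K/(K-1)\ge e^\eta$, and so
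\begin{equation}
Y_a\otimes U_K\otimes P^{\otimes n}\preceq X_b\otimes U_K\otimes Q^{\otimes m}\preceq Y_b\otimes U_{K-1}\otimes Q^{\otimes m}.
\end{equation}
The protocol stores incoming copies until it has $n$ of them, and then performs this conversion. When $K$ reaches $K_0$, it spends one copy on $U_{K_0}\otimes P\preceq U_{K_1}$. The first $j$ blocks yield $\lfloor jrn\rfloor$ outputs, and one extra copy is spent per $K_1-K_0\ge c/\eta$ blocks. The rate is thus $r-O(\eta)$.

To start, take $j$ with $P^{\otimes j}\preceq U_2$. Collect copies of $U_2$ until their product first has at least as many outcomes as $Y_0\otimes U_{K_1}$, which then majorizes it. At every stage the memory is $O(K_1\sup_aX_a(\R))$.
\end{proof}

\section{A matching necessary amount of memory}

From now on $L=\log D$ is large. Given $\alpha\in(0,\infty)$, let $T_X$ be a random variable with law $e^{-\alpha x}dX(x)/Z_X(\alpha)$. Then $T_{X\otimes Y}$ is distributed as the sum of independent copies of $T_X$ and $T_Y$. If $X$ is supported in $[0,\infty)$, then
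\begin{equation}\label{moment}
\E e^{\alpha T_X}=\frac{X(\R)}{Z_X(\alpha)}\le X(\R)^{\max(1,\alpha)}.
\end{equation}
Here we used $Z_X(\alpha)\ge Z_X(1)=1$ for $\alpha\le1$, and convexity of $F_X$ for $\alpha>1$. The order of the loss can already be read off from entropies of complex order.

\begin{proposition}\label{order}
If $\rho-R$ vanishes to order $k$ at some $\alpha\in\cA$, then $R-R_D\ge cL^{-k}$ for some $c>0$ and all large $D$.
\end{proposition}
\begin{proof}
Consider a protocol with memory $D$ and rate $r$. Let $X=\bar C_{t-1}\otimes P$ and $Y=\bar C_t\otimes Q^{\otimes m_t}$. Both have total mass at most $Dd$, so $\E T_X$ and $\E T_Y$ are $O(L)$ by (\ref{moment}). Take $s=\alpha+ic_0/L$ with $c_0>0$ a small constant. Then $\phi_X=Z_X/Z_X(\alpha)$ and $\phi_Y=Z_Y/Z_Y(\alpha)$ stay within $1/2$ of $1$ on the segment from $\alpha$ to $s$. We define $F(s)$ by continuation along this segment, which makes it additive over the factors of $X$ and $Y$.

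Put $\Delta=H_\alpha(X)-H_\alpha(Y)\ge0$. Since $X\preceq Y$, the modulus of (\ref{laplace}) at $s$ is at most its value at $\alpha$. For $\alpha=1$ this says that $|\phi_X(s)-\phi_Y(s)|\le|s(1-s)|\Delta$. For $\alpha\ne1$ it gives $|Z_X(s)-Z_Y(s)|\le2|Z_X(\alpha)-Z_Y(\alpha)|$, and hence
\begin{equation}
|\phi_X(s)-\phi_Y(s)|\le\frac{3|Z_X(\alpha)-Z_Y(\alpha)|}{\max(Z_X(\alpha),Z_Y(\alpha))}\le3|1-\alpha|\Delta.
\end{equation}
The logarithm is $2$-Lipschitz within $1/2$ of $1$. So in both cases $|H_s(X)-H_s(Y)|\le7\Delta$.

Sum over $t\le n$. The entropies of the memory telescope and are bounded in $n$. Dividing by $n$ and passing to a subsequence, we obtain
\begin{equation}
|H_s(Q)|\,|\rho(s)-r|\le7H_\alpha(Q)(R-r).
\end{equation}
Thus $|\rho(s)-R|=O(R-r)$, while $|\rho(s)-R|$ is of exact order $L^{-k}$.
\end{proof}

For the constant we need a finer monotone. Fix $\alpha\in\cA$ with $\rho''(\alpha)>0$, fix $\eta\in(0,1/3)$, and write $H=H_\alpha(Q)$ and $w=L^{4/5}$. Let $v_X$ be the density of the sum of three independent variables: $T_X$, a centered Gaussian of variance $w^2$, and a variable with density proportional to
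\begin{equation}
e^{-\alpha x}\min(e^x,1)\ \ (\alpha<1),\qquad e^{-x}1_{x>0}\ \ (\alpha=1),\qquad e^{-\alpha x}(e^x-1)_+\ \ (\alpha>1).
\end{equation}
Let $S_X(x)=\int_x^\infty v_X$. For the case $\alpha=1$ we also choose a smooth, positive, concave function $g$ on $[0,1]$ with
\begin{equation}\label{g}
\int_0^1g=1,\qquad\Big(\int_0^1|g''|^{1/3}\Big)^3>(1-\eta)2\pi^2,
\end{equation}
and put $G(y)=\int_0^yg$. Such a $g$ exists. The function $\frac8\pi\sqrt{y(1-y)}$ gives the values $1$ and $2\pi^2$, and we may restrict it to a slightly smaller interval and rescale.

\begin{definition}
For a generalized distribution $X$, let
\begin{equation}
\psi(X)=\begin{cases}
\dfrac1{1-\alpha}\log\|Z_X(\alpha)v_X\|_2&\text{if }\alpha\ne1,\\[2ex]
\displaystyle\int_\R\big(G(S_X(x))-1_{x<0}\big)\,dx&\text{if }\alpha=1.
\end{cases}
\end{equation}
\end{definition}

Up to a constant factor, $Z_X(\alpha)v_X$ is the Gaussian smoothing of $e^{(1-\alpha)x}(1-h_X(e^{-x}))$ if $\alpha<1$, and of $e^{(1-\alpha)x}h_X(e^{-x})$ if $\alpha>1$. If $\alpha=1$, then $S_X$ is the smoothing of $1-h_X(e^{-x})$. So in all cases
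\begin{equation}\label{monotone}
X\preceq Y\implies\psi(X)\ge\psi(Y).
\end{equation}
For $\alpha\neq1$ the function $e^{(1-\alpha)\psi}$ is convex, being the norm of a linear function of $X$.

Let $\cC$ be the set of averages of distributions with at most $D$ outcomes. A \emph{window} for $C\in\cC$ is an interval of length at least $L^{9/10}$ that contains $T_C$ with probability at least $1-L^{-2}$. By (\ref{moment}), every $C\in\cC$ has a window of length $O(L)$.

\begin{lemma}\label{expansion}
Fix $A>0$, and write $\psi_j=\psi(C\otimes Q^{\otimes j})$. The following hold uniformly for $C\in\cC$ and integers $0\le j\le AL$.
\begin{enumerate}
\item[(a)] $\psi_0=O(L)$. If $\alpha\ne1$, then $\psi_0=H_\alpha(C)+O(\log L)$.
\item[(b)] $\psi_{j+1}-\psi_j=H+O(L^{-4/5})$. If $\alpha\ne1$, the error is $O(L^{-3/2})$.
\item[(c)] $\psi_{j+2}-2\psi_{j+1}+\psi_j=O(L^{-12/5})$.
\item[(d)] If $C$ has a window of length $\ell\le AL$, then
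\begin{equation}
\psi(C\otimes Q^{\otimes j}\otimes P)\le\psi_j+R(\psi_{j+1}-\psi_j)-(1-\eta)H\frac{\pi^2\rho''(\alpha)}{2\ell^2}+O(L^{-12/5}).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X=C\otimes Q^{\otimes j}$ and $v=v_X$, and take a window for $C$ of length $\ell=O(L)$. By Hoeffding's inequality and the tail bounds for the two smoothing variables, the summands other than $T_C$ together stay within $L^{17/20}$ of their mean, except with probability $O(L^{-2})$. So $v$ has mass $1-O(L^{-2})$ on an interval $J$ of length $(1+o(1))\ell$. Also $v\le1/w$. Below, $Y$ is one of $P$, $Q$ and $Q^{\otimes2}$.

\medskip
First let $\alpha\ne1$. We have $c/L\le\|v\|_2^2\le1$ and $0\le H_\alpha(C)\le L$, which gives (a). Consider the probability measure proportional to $|\hat v(\theta)|^2d\theta$. Since $|\hat v(\theta)|\le e^{-w^2\theta^2/2}$, the region $|\theta|>L^{-3/4}$ contributes less than any power of $1/L$ to each of its moments. Its fourth moment is therefore $O(L^{-3})$, and its second moment is
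\begin{equation}
\cE=\|v'\|_2^2/\|v\|_2^2=O(L^{-3/2}).
\end{equation}
For all real $\theta$ we have $|\E e^{i\theta T_Y}|^2=1-F_Y''(\alpha)\theta^2+O(\theta^4)$. Plancherel's theorem now gives
\begin{equation}\label{exp1}
\psi(X\otimes Y)-\psi(X)=H_\alpha(Y)-\frac{F_Y''(\alpha)}{2(1-\alpha)}\,\cE+O(L^{-3}).
\end{equation}
Let $\zeta$ equal $1$ on $J$ and fall linearly to $0$ over a distance $\eta\ell/5$ on either side. Since $\int_{\R\setminus J}v^2=O(L^{-2})=o(\|v\|_2^2)$, Wirtinger's inequality yields
\begin{equation}
\|v'\|_2+o(\|v\|_2/\ell)\ge\|(\zeta v)'\|_2\ge\frac{(\pi-o(1))\|v\|_2}{(1+2\eta/5)\ell}.
\end{equation}
So for large $L$
\begin{equation}\label{energy}
\cE\ge(1-\eta)\pi^2/\ell^2.
\end{equation}

\medskip
Now let $\alpha=1$ and $S=S_X$. We have $\psi(X)=\int x\,g(S)v\,dx$, so (a) follows from (\ref{moment}). Translating $S$ adds the same amount to $\psi$. With $\widetilde S(x)=\E S(x-T_Y+H_1(Y))$ we thus have
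\begin{equation}
\psi(X\otimes Y)-\psi(X)=H_1(Y)+\int g(S)(\widetilde S-S)+O(\|\widetilde S-S\|_2^2).
\end{equation}
The variable $T_Y-H_1(Y)$ is centered, with second and third moments $F_Y''(1)$ and $-F_Y'''(1)$. The Gaussian smoothing gives $\|v^{(i)}\|_1=O(w^{-i})$ and $\|v'\|_2^2=O(w^{-3})$. By Taylor's formula, $\|\widetilde S-S\|_2^2=O(w^{-3})$, and $\widetilde S-S$ differs from $-F_Y''(1)v'/2-F_Y'''(1)v''/6$ by $O(w^{-3})$ in the $1$-norm. Two integrations by parts give $\int g(S)v''=-\cE$, where now
\begin{equation}
\cE=\frac12\int|g''(S)|v^3=O(w^{-2}).
\end{equation}
Therefore
\begin{equation}\label{exp2}
\psi(X\otimes Y)-\psi(X)=H_1(Y)-\frac{F_Y''(1)}2\int g(S)v'+\frac{F_Y'''(1)}6\,\cE+O(w^{-3}).
\end{equation}
By H\"older's inequality,
\begin{equation}
(2\cE)^{1/3}|J|^{2/3}\ge\int_J|g''(S)|^{1/3}v=\int_0^1|g''|^{1/3}-o(1).
\end{equation}
In view of (\ref{g}), the bound (\ref{energy}) holds in this case as well.

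\medskip
Part (b) is now immediate from (\ref{exp1}) and (\ref{exp2}). Their main terms are additive in $Y$, which gives (c). By (\ref{Xi}), $\Xi''(\alpha)=(1-\alpha)H\rho''(\alpha)$, and if $\alpha=1$ then $\Xi'''(1)=-3H\rho''(1)$. In both cases the main term for $P$ minus $R$ times the main term for $Q$ is $-H\rho''(\alpha)\cE/2$. So (d) follows from (\ref{energy}).
\end{proof}

The increment in (b) depends slightly on $C$, and an irregular schedule might exploit this. We prevent it by measuring the memory in units of $Q$. Let $\Psi_C$ be the piecewise linear interpolation of $j\mapsto\psi(C\otimes Q^{\otimes j})$. Choose $B$ with $|\psi|\le BL$ on $\cC$, and put $y_0=2BL/H$. We take the constant $A$ large enough to cover all arguments and window lengths that occur below, and regard $\Psi_C$ as a function on $[0,AL]$. Its slope is $H+o(1)$, so we may define $\Phi(C)$ by
\begin{equation}
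\Psi_C\big(y_0-\Phi(C)\big)=y_0H.
\end{equation}
By (a) and (b), $y_0-\Phi(C)$ is of exact order $L$, and
\begin{equation}\label{Phi}
\Phi(C)=O(L),\qquad\text{with}\quad H\Phi(C)=H_\alpha(C)+O(L^{1/5})\quad\text{if }\alpha\ne1.
\end{equation}

\begin{lemma}\label{potential}
The following hold for large $D$.
\begin{enumerate}
\item[(a)] Suppose $C\otimes P\preceq C'\otimes Q^{\otimes m}$ with $C,C'\in\cC$ and $m=O(L)$. If $C$ has a window of length $\ell=O(L)$, then
\begin{equation}
\Phi(C')+m\le\Phi(C)+R-(1-2\eta)\frac{\pi^2\rho''(\alpha)}{2\ell^2}.
\end{equation}
\item[(b)] Let $\alpha>1$, and let $C'$ be an average of finitely many elements of $\cC$. Then one of them, $C''$, satisfies $\Phi(C'')\le\Phi(C')+O(L^{-3})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $y=y_0-\Phi(C)-R=j+\lambda$ with $j\in\N$ and $0\le\lambda<1$. By (\ref{monotone}), followed by Lemma \ref{expansion}(c) and (d),
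\begin{equation}
\begin{split}
\Psi_{C'}(y+m)&\le(1-\lambda)\psi(C\otimes Q^{\otimes j}\otimes P)+\lambda\psi(C\otimes Q^{\otimes(j+1)}\otimes P)\\
&\le\Psi_C(y+R)-(1-\eta)H\frac{\pi^2\rho''(\alpha)}{2\ell^2}+O(L^{-12/5}).
\end{split}
\end{equation}
Here $\Psi_C(y+R)=y_0H$, and the error is $o(\ell^{-2})$. As $\Psi_{C'}$ has slope $H+o(1)$, (a) follows.

For (b), write $y=y_0-\Phi(C')=j+\lambda$. For each $C''$ in the average and $i=0,1$, put
\[
z_i=\exp\big((1-\alpha)(\Psi_{C''}(j+i)-\Psi_{C'}(j+i))\big).
\]
By convexity of $e^{(1-\alpha)\psi}$, each $z_i$ has average at least $1$. So some $C''$ has $(1-\lambda)z_0+\lambda z_1\ge1$. Lemma \ref{expansion}(b) gives $\log(z_1/z_0)=O(L^{-3/2})$. The weighted geometric mean is therefore within a factor $1+O(L^{-3})$ of the arithmetic one, and $z_0^{1-\lambda}z_1^\lambda\ge1-O(L^{-3})$. Since $\alpha>1$, this says that $\Psi_{C''}(y)\le y_0H+O(L^{-3})$, which proves (b).
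\end{proof}

It remains to show that the windows belonging to different minimizers compete for the same memory, even when they come from different measurement outcomes.

\begin{proposition}\label{sharp}
We have $\liminf_{D\to\infty}L^2(R-R_D)\ge\pi^2\Gamma^2/2$.
\end{proposition}
\begin{proof}
We may assume $\Gamma>0$. Let $\cA'=\{\alpha\in\cA\mid\rho''(\alpha)>0\}$, and list $\cA'\cup\{0,1\}$ as $0=\alpha_0<\alpha_1<\dots<\alpha_q$. For $\alpha_i\in\cA'$ write $\Phi_i$ for the corresponding function $\Phi$.

Consider a protocol with memory $D$, and fix a time $t$. If $\alpha_i\le1$, put $X_{i,t}=\bar C_t$ and $f_i=F_{\bar C_t}(\alpha_i)$. If $\alpha_i>1$, let $X_{i,t}$ be a value of $C_t$ that minimizes $\Phi_i$, and let $f_i$ be the largest value of $F_{C_t}(\alpha_i)$. Only values of positive probability are considered. For $X=X_{i,t}$ with $i\ge1$ we then have
\begin{equation}\label{neighbours}
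F_X(\alpha_i)\ge f_i-O(L^{1/5}),\qquad F_X(\alpha_{i\pm1})\le f_{i\pm1},
\end{equation}
the latter whenever the index exists. The first inequality comes from (\ref{Phi}). The second uses that $1$ is in the list, that every $F$ vanishes at $1$, and that an average is at most a maximum.

Put
\begin{equation}
\tau_i=\frac{f_i-f_{i+1}}{\alpha_{i+1}-\alpha_i}\quad(0\le i<q),\qquad\tau_q=-\frac{f_q}{\alpha_q}.
\end{equation}
Let $T=T_X$, taken at the order $\alpha_i$, so that $\E e^{(\alpha_i-\sigma)T}=e^{F_X(\sigma)-F_X(\alpha_i)}$. Markov's inequality with $\sigma=\alpha_{i\pm1}$ and (\ref{neighbours}) give, for $z>0$,
\begin{equation}
\Pr(T>\tau_{i-1}+z)+\Pr(T<\tau_i-z)\le\exp\big(O(L^{1/5})-cz\big).
\end{equation}
For $i=q$ the second event is empty instead, since every probability $x$ of every value of $C_t$ satisfies $x^{\alpha_q}\le e^{f_q}$. Taking $z=L^{9/10}/2$ shows that $\tau_{i-1}-\tau_i\ge-L^{9/10}$. Taking $z=L^{9/10}$ then shows that $X_{i,t}$ has a window of length $\ell_{i,t}=\tau_{i-1}-\tau_i+2L^{9/10}$. Summation by parts gives $\sum_{i=1}^q\alpha_i(\tau_{i-1}-\tau_i)=f_0\le L$. Hence
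\begin{equation}\label{budget}
\sum_{i=1}^q\alpha_i\ell_{i,t}\le L+O(L^{9/10}).
\end{equation}

Let $\alpha_i\in\cA'$. If $\alpha_i\le1$, apply Lemma \ref{potential}(a) to the second relation in (\ref{averaged}). If $\alpha_i>1$, apply it to the first relation on the event $C_{t-1}=X_{i,t-1}$, and then use Lemma \ref{potential}(b). Either way, for large $D$,
\begin{equation}
\Phi_i(X_{i,t})+m_t\le\Phi_i(X_{i,t-1})+R-(1-3\eta)\frac{\pi^2\rho''(\alpha_i)}{2\ell_{i,t-1}^2}.
\end{equation}
Let $\bar\ell_i$ be the mean of $\ell_{i,0},\ldots,\ell_{i,n-1}$. Summing over $t\le n$ and using convexity of $\ell\mapsto\ell^{-2}$, we get
\begin{equation}
(1-3\eta)\frac{\pi^2}2\rho''(\alpha_i)\le\bar\ell_i^{\,2}\Big(R-\frac{M_n}n+O(L/n)\Big).
\end{equation}
Take square roots, multiply by $\alpha_i$, sum over $\alpha_i\in\cA'$ and use (\ref{budget}). Letting $n\to\infty$, we find that the rate $r$ of the protocol satisfies
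\begin{equation}
(1-3\eta)\frac{\pi^2\Gamma^2}2\le\big(L+O(L^{9/10})\big)^2(R-r).
\end{equation}
All estimates are uniform in the protocol, and $\eta$ was arbitrary.
\end{proof}

\begin{theorem}\label{main}
Let $P$ and $Q$ be non-trivial, finitely supported probability distributions, and let $\cA$ and $\Gamma$ be as in Definition \ref{defGamma}. Then
\begin{equation}\label{limit}
\lim_{D\to\infty}(\log D)^2(R-R_D)=\frac{\pi^2\Gamma^2}2.
\end{equation}
If $\cA\ne\emptyset$ and the contact order is $k$, then $R-R_D=\Theta((\log D)^{-k})$. If $\cA=\emptyset$, then $R-R_D=O(D^{-c})$ for some $c>0$. The same statements hold if only deterministic protocols are allowed.
\end{theorem}
\begin{proof}
The lower bounds on $R-R_D$ are Propositions \ref{order} and \ref{sharp}.

For the upper bounds, first let $\rho$ be non-constant. We use Proposition \ref{achieve}. For (\ref{limit}), take $\eps=\kappa L^{-2}$ with any $\kappa>\pi^2\Gamma^2/2$. For contact order $k$, take $\eps=\kappa L^{-k}$ with $\kappa$ large. If $\cA=\emptyset$, take $\eps=D^{-c}$ with $c$ small. In each case Lemma \ref{roots} shows that the memory is at most $D$ for large $D$.

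Now let $\rho$ be constant, so that $F_P=RF_Q$ on $\R$. If $Q$ is non-uniform, then $Z_Q$ is an entire function of exponential type that is not a single exponential. By Hadamard's theorem it has a zero. Comparing residues in $Z_P'/Z_P=RZ_Q'/Z_Q$ shows that $R=m/n$ is rational. Then $Z_P^n=Z_Q^m$, so $P^{\otimes n}$ is a relabelling of $Q^{\otimes m}$, and $R_D=R$ for $D\ge d^n$. If $Q=U_{d'}$ is uniform, then $P=U_d$. In this case we keep the memory uniform and absorb each incoming copy. As long as the size $K$ exceeds $D$, we release a copy by $U_K\preceq U_{\lfloor K/d'\rfloor}\otimes Q$. Each output lowers $\log K$ by $\log d'+O(1/D)$, so the rate is $R-O(1/D)$.
\end{proof}

\begin{remark}
Let $P$ have $10$ probabilities equal to $1/18$ and $32$ equal to $1/72$. Let $Q$ have one probability equal to $1/9$ and $32$ equal to $1/36$. With $z=2^{-s}$,
\begin{equation}
Z_P(s)-Z_Q(s)=9^{-s}(2z-1)(4z-1)^2.
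\end{equation}
So $R=1$ and $\cA=\{2\}$, and expanding at $s=2$ gives $\rho''(2)=(\log2)^2/(9\log3)$. With $q$ qubits of memory on each side, the best rate is therefore
\begin{equation}
R_{2^q}=1-\frac{2\pi^2+o(1)}{9\,q^2\log3}.
\end{equation}
Every even contact order $k$ occurs. Take the positive and the negative coefficients of $(2z-1)(4z-1)^k$ as the multiplicities in $P$ and $Q$, and normalize.
\end{remark}

\begin{remark}
As in (\ref{rate}), the number of copies delivered by each time is not random. The converse uses this in (\ref{averaged}). We make no claim about protocols in which the release times also depend on measurement outcomes.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Jensen} A.~K. Jensen, ``Asymptotic majorization of finite probability distributions,'' arXiv:1808.05157, 2018.

\bibitem{Nielsen} M.~A. Nielsen, ``Conditions for a class of entanglement transformations,'' {\em Phys. Rev. Lett.}, vol.~83, pp.~436--439, 1999.

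\bibitem{BD} \'E.~Brunet and B.~Derrida, ``Shift in the velocity of a front due to a cutoff,'' {\em Phys. Rev. E}, vol.~56, pp.~2597--2604, 1997.

\bibitem{BG} J.~B\'erard and J.-B. Gou\'er\'e, ``Brunet--Derrida behavior of branching-selection particle systems on the line,'' {\em Comm. Math. Phys.}, vol.~298, pp.~323--342, 2010.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' {\em Econometrica}, vol.~89, pp.~475--506, 2021.

\bibitem{FFHT} M.~U. Farooq, T.~Fritz, E.~Haapasalo, and M.~Tomamichel, ``Matrix majorization in large samples,'' arXiv:2301.07353, 2023.

\bibitem{Turgut} S.~Turgut, ``Necessary and sufficient conditions for the trumping relation,'' arXiv:0707.0444, 2007.

\bibitem{Klimesh} M.~Klimesh, ``Inequalities that collectively completely characterize the catalytic majorization relation,'' arXiv:0709.3680, 2007.

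\bibitem{Sharing} ``Sharp rank costs of sharing entanglement catalysts,'' arXiv:2612.50162.

\bibitem{Curtiss} D.~R. Curtiss, ``Recent extensions of Descartes' rule of signs,'' {\em Ann. of Math.}, vol.~19, pp.~251--278, 1918.

\bibitem{WS} M.~Weisz and S.~Strelchuk, ``Flexible catalysis,'' arXiv:2510.01065, 2025.

\bibitem{APS} J.~Ao, A.~Philip, and A.~Streltsov, ``Advantage of flexible catalysis for entanglement and quantum thermodynamics,'' arXiv:2603.05146, 2026.

\bibitem{BCG} R.~Blume-Kohout, S.~Croke, and D.~Gottesman, ``Streaming universal distortion-free entanglement concentration,'' arXiv:0910.5952, 2009.

\bibitem{KH} W.~Kumagai and M.~Hayashi, ``Random number conversion and LOCC conversion via restricted storage,'' arXiv:1401.3781, 2014.

\bibitem{LL} J.~Li and P.~Lipka-Bartosik, ``The memory cost of sequential quantum state preparation,'' arXiv:2611.14652, 2026.

\bibitem{JP} D.~Jonathan and M.~B. Plenio, ``Minimal conditions for local pure-state entanglement manipulation,'' {\em Phys. Rev. Lett.}, vol.~83, pp.~1455--1458, 1999.

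\end{thebibliography}
\end{document}
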